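\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[On the local size distribution of FLL balls]{On the local size distribution of the fixed-length Levenshtein balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{fixed-length Levenshtein} (FLL) ball $L_t(\x)$ consists of the words reachable from $\x\in\Z_m^n$ by $t$ deletions and $t$ insertions. For fixed $m$ and uniformly random $\x$, Wang and Wang showed that $|L_1(\x)|$ is concentrated in a window of width of order $n^{3/2}$. We ask how often each size in this window occurs, and find that the distribution is a comb. Gaussian peaks of width $\Theta(\sqrt n)$, one for each number of runs, are separated by gaps of width $\Theta(n)$. In the bulk of a gap, every size has probability $e^{-\Theta(\sqrt n)}$. We give asymptotic formulas in both regimes. For $t=o(\sqrt n)$ the peaks stay separated, and an explicit formula recovers the exact number of runs of almost every center from $|L_t(\x)|$. For $1\le t\le n/\ln^{16}n$, we determine up to $o(1)$ the largest proportion of words among which more runs always means a larger ball. In this range, the proportion tends to one if and only if $t=o(\sqrt n)$.
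\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Codes that correct insertions and deletions go back to Levenshtein~\cite{Lev66}. One obstacle in their study is that the number of words reachable by a given number of errors depends on the starting word. For deletions alone, the classical measure of this dependence is the number of runs $\rho(\x)$. One deletion produces exactly $\rho(\x)$ words, and bounds in terms of $\rho(\x)$ for more deletions were given by Levenshtein~\cite{Lev66} and sharpened by Liron and Langberg~\cite{LL15}.

Less is known about the \emph{fixed-length Levenshtein (FLL) ball} $L_t(\x)$, in which $t$ deletions are followed by $t$ insertions. Sala and Dolecek~\cite{SD13} expressed $|L_1(\x)|$ through the runs and the alternating segments of $\x$. Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} found its minimum, maximum and mean. Wang and Wang~\cite{WW22} then proved a sub-Gaussian bound on the scale $n^{3/2}$ for its deviation from the mean. Concentration bounds were later obtained for radius two by He and Ye~\cite{HY23}, and for burst errors by Xi, Sun, and Ge~\cite{XSG25}.

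These results locate a window that contains most of the sizes. It is natural to look inside it: \emph{how many words have a ball of exactly a given size, and what does that size reveal about the center?} We are not aware of earlier work on this question. We treat every fixed alphabet, and describe the answer here for a uniformly random binary word.

Inside the window, the distribution of $|L_1(\x)|$ consists of Gaussian peaks with standard deviation $\sqrt{2n}$, placed $n-4$ apart. The most frequent size has probability asymptotic to $1/(\sqrt2\,\pi n)$, whereas a size midway between two peaks has probability $\Theta(2^{-\sqrt n})$ (see Theorem~\ref{thm:one}). The peaks remain separated for every radius $1\le t=o(\sqrt n)$: with probability $1-o(1)$, the number of runs is the integer nearest to
\[
\frac{\big(t!^2\,|L_t(\x)|\big)^{1/t}}{n+2}+\frac{9t-1}{4}
\]
(see Theorem~\ref{thm:second}). The peaks start to overlap when $t\sim c\sqrt n$. The largest set of words on which more runs always means a larger ball then has density $2\Phi(1/(2\sqrt5\,c))-1+o(1)$, where $\Phi$ is the standard normal distribution function (see Theorem~\ref{thm:threshold}).

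The proofs draw on several known ideas. A size in a gap is produced by one long alternating segment. This is an instance of the big-jump phenomenon for stretched exponential tails, studied by A.~V.~Nagaev; see~\cite{EJU} for local versions and~\cite{SEM} for sums under two constraints. For larger radii, we expand a generating function of the balls by the cluster method of Goulden and Jackson~\cite{GJ79}. To control the clusters, we use the fact that two disjoint alignments force a word to resemble a shift of itself. Facts of this kind are used in algorithms for edit distance~\cite{GS20,CKW23}.

Section~\ref{sec:prelim} collects notation and known results. Section~\ref{sec:main} treats radius one and then larger radii, and Section~\ref{sec:conclusion} lists what remains open. The cluster expansion is proved in Appendix~\ref{app:cluster}.

\section{Preliminaries}\label{sec:prelim}

The alphabet $\Z_m$, $m\ge2$, is fixed and $n\to\infty$. Implied constants may depend on $m$ and on other quantities declared fixed. In probabilistic statements, $\x$ is uniform in $\Z_m^n$. We write $X_n=o_P(a_n)$ if $X_n/a_n\to0$ in probability, and $X_n=O_P(a_n)$ if $X_n/a_n$ is bounded in probability.

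A \emph{factor} of $\x$ is a word $\x_{[i,j]}=x_i\cdots x_j$. A \emph{run} is a maximal constant factor, and $\rho=\rho(\x)$ is the number of runs. An \emph{alternating segment} is a maximal factor of the form $abab\cdots$ with $a\ne b$. If these segments have lengths $s_1,s_2,\dots$, we put
\[
Q=Q(\x)=\sum_i\binom{s_i-1}{2},\qquad R=R(\x)=|\{i\le n-2: x_i=x_{i+2}\}|.
\]
We also use the abbreviations
\begin{gather*}
M=m-1,\qquad p=\frac Mm,\qquad N=Mn-1,\qquad \beta=Mn+m,\\
\sigma_0^2=\frac{M}{m^2},\qquad \sigma^2=\frac{m^2-2}{M^3},\qquad
\bar Q(r)=\frac nm+\frac{2m-1}{M^2}(r-pn).
\end{gather*}
The variable $\rho-1$ is binomial with parameters $n-1$ and $p$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
\Pr\big(|\rho-pn|>n^{4/5}\big)=O\big(e^{-n^{3/5}}\big).
\end{equation}

\begin{definition}[FLL ball]
Let $D_t(\x)$ and $I_t(\x)$ be the sets of words obtained from $\x$ by $t$ deletions and by $t$ insertions, respectively. The \emph{FLL ball} of radius $t$ is $L_t(\x)=\{\y\in\Z_m^n: D_t(\x)\cap D_t(\y)\ne\emptyset\}$.
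\end{definition}

\begin{lemma}[{\cite[Theorem 1]{SD13}}]\label{lem:sala}
Every $\x\in\Z_m^n$ satisfies $|L_1(\x)|=N\rho+2-Q$.
\end{lemma}

\begin{example}\label{ex}
The word $01010101$ has $\rho=8$ and $Q=21$, so its ball of radius one has size $37$. The word $01011010$ has $\rho=7$ and $Q=6$, so its ball has size $45$. Thus more runs need not give a larger ball.
\end{example}

Recall Levenshtein's formulas $|D_1(\x)|=\rho$ and $|I_t(\x)|=\sum_{i=0}^t\binom{n+t}{i}M^i$ (see~\cite{BEY23}). In particular, $|I_1(\x)|=\beta$. Formulas for a small number of deletions appear in~\cite{MKB08}. We derive the form that we need.

\begin{lemma}\label{lem:D2}
For $n\ge2$, we have $|D_2(\x)|=\binom{\rho}{2}+n-\rho-R$.
\end{lemma}

\begin{proof}
Represent each subsequence by its leftmost embedding in $\x$, and let $i<j$ be the omitted positions. A pair with $j>i+1$ arises if and only if both $i$ and $j$ end runs. A pair with $j=i+1$ arises if and only if $j=n$ or $x_{i+2}\notin\{x_i,x_{i+1}\}$. Start from the $\binom\rho2$ pairs of ends of runs and correct for adjacent pairs. For $i\le n-2$, the patterns $aaa,aab,aba,abb,abc$ show that the correction is $\mathbf 1[x_i=x_{i+1}]-\mathbf 1[x_i=x_{i+2}]$. For $i=n-1$ it is $\mathbf 1[x_{n-1}=x_n]$. The corrections add up to $n-\rho-R$.
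\end{proof}

The following classical result can be found in~\cite[Section 22]{BR76}.

\begin{theorem}[Local limit theorem]\label{thm:llt}
Let $S_\nu$ be a sum of $\nu$ independent copies of a random vector $X\in\Z^d$ with all moments finite. Suppose that the differences of the possible values of $X$ generate $\Z^d$. Let $\varphi$ be the centered normal density with the covariance matrix of $X$. Then, as $\nu\to\infty$,
\[
\sup_{y\in\Z^d}\Big|\nu^{d/2}\Pr(S_\nu=y)-\varphi\Big(\frac{y-\nu\,\E X}{\sqrt\nu}\Big)\Big|\to0 .
\]
\end{theorem}

\section{The local size distribution of the FLL balls}\label{sec:main}

We begin with radius one, where we estimate individual probabilities. We then follow the peaks as the radius grows.

\subsection{The case of radius one}

Put $z_i=x_{i+1}-x_i\in\Z_m$ for $i<n$, and $z_n=0$. Cutting $z_1\cdots z_n$ after each zero gives $n-\rho+1$ \emph{blocks}. The nonzero part of a block splits into \emph{pieces}, the maximal factors of the form $c,-c,c,\dots$. A piece of length $\lambda$ corresponds to an alternating segment of length $\lambda+1$. For a block with pieces of lengths $\lambda_1,\dots,\lambda_G$, define
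\[
\Lambda=\sum_{j}\lambda_j,\qquad \Xi=\sum_j\binom{\lambda_j}{2},\qquad \Pi=\sum_j(\lambda_j-1)+\mathbf 1[G=0].
\]
The sums of these quantities over the blocks of $\x$ are $\rho-1$, $Q$ and $R+O(1)$, respectively.

A \emph{random block} is obtained by reading independent uniform symbols up to the first zero. Then $\Pr(G=0)=1/m$, and given $G\ge1$, the variable $G$ is geometric with mean $M$. Given $G$, the lengths are independent with $\Pr(\lambda=\ell)=Mm^{-\ell}$. Hence
\[
\E G=\frac{M^2}{m},\qquad \E[G(G-1)]=\frac{2M^2(M-1)}{m},\qquad \E\binom{\lambda-1}{j}=M^{-j}.
\]
For polynomials $\phi$ and $\psi$, the product $\sum_j\phi(\lambda_j)\sum_j\psi(\lambda_j)$ has mean $\E G\,\E[\phi\psi]+\E[G(G-1)]\,\E\phi\,\E\psi$. It follows that $(\Lambda,\Xi,\Pi)$ has mean $(M,1,1)$ and covariance matrix
\[
\begin{pmatrix}
mM & m^2/M & M\\
m^2/M & 2m(m+1)/M^2 & (2m-1)/M\\
M & (2m-1)/M & 2M/m
\end{pmatrix}.
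\]
Therefore the centered variables
\[
\Xi'=\Xi-1-\frac{m}{M^2}(\Lambda-M),\qquad \Pi'=\Pi-1-\frac1m(\Lambda-M)
\]
are uncorrelated with $\Lambda$. Their covariance matrix is $m\Sigma$, where
\[
\Sigma=\begin{pmatrix}\sigma^2&1/m\\ 1/m&M/m^2\end{pmatrix}.
\]
This matrix is nonsingular because $m^2-2>M^2$. Let $S_\nu$ be the sum of $(\Lambda,\Xi)$ over $\nu$ independent random blocks, and put
\[
g(a,b)=\frac{1}{2\pi\sigma_0\sigma}\exp\Big(-\frac{a^2}{2\sigma_0^2n}-\frac{b^2}{2\sigma^2n}\Big).
\]

\begin{lemma}\label{lem:blocks}
Let $1\le r\le n$ and $\nu=n-r+1$.
\begin{enumerate}
\item[(i)] We have $\Pr(\rho=r,\,Q=q)=m\Pr(S_\nu=(r-1,q))$.
\item[(ii)] Uniformly in integers $r,\ell,q$ with $|r-pn|\le n^{4/5}$,
\[
mn\Pr\big(S_\nu=(r-1-\ell,q)\big)=g\Big(r-pn-\frac\ell m,\ q-\bar Q(r)+\frac{m\ell}{M^2}\Big)+o(1).
\]
\item[(iii)] If $r=pn+O(\sqrt n)$, then given $\rho=r$, the vector
\[
n^{-1/2}\big(Q-\bar Q(r),\ R-n/m\big)
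\]
converges in distribution to the centered normal law with covariance matrix $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each sequence of $\nu$ blocks of total length $n$ has probability $m^{-n}$ and comes from exactly $m$ words. This proves (i). It also shows that, given $\rho=r$, the blocks of $\x$ are distributed as independent random blocks conditioned on $\sum\Lambda=r-1$. Note that
\begin{equation}\label{eq:centering}
r-1-M\nu=m(r-pn)-m,\qquad \nu=\frac nm-(r-pn)+1 .
\end{equation}
The vector $(\Lambda,\Xi)$ takes the values $(0,0)$, $(1,0)$ and $(2,1)$, so Theorem~\ref{thm:llt} applies to it. Writing the normal density in the coordinates $(\Lambda,\Xi')$ and using Eq.~\eqref{eq:centering} gives (ii).

For (iii), Eq.~\eqref{eq:centering} gives $\sum\Xi'=Q-\bar Q(r)+O(1)$ and $\sum\Pi'=R-n/m+O(1)$. We use the usual Fourier argument for conditioned sums (see~\cite{Hol81}). Let $\chi(\alpha,s)$, with $s\in\mathbb R^2$, be the characteristic function of $(\Lambda-M,\Xi',\Pi')$. The conditional characteristic function of $\nu^{-1/2}\sum(\Xi',\Pi')$ equals $J(s)/J(0)$, where
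\[
J(s)=\int_{-\pi\sqrt\nu}^{\pi\sqrt\nu}e^{-\mathrm i\alpha y}\,\chi\Big(\frac\alpha{\sqrt\nu},\frac s{\sqrt\nu}\Big)^{\nu}d\alpha,
\qquad y=\frac{r-1-M\nu}{\sqrt\nu}=O(1).
\]
The covariance matrix is nonsingular and $\Lambda$ has span one. So for some $c>0$, we have $|\chi(\alpha,s)|\le e^{-c\alpha^2}$ whenever $|\alpha|\le\pi$ and $s$ is small. The $\nu$-th power in the integral tends to $\exp(-mM\alpha^2/2-m\,s^{\mathsf T}\Sigma s/2)$. By dominated convergence, $J(0)$ stays away from zero and $J(s)/J(0)\to\exp(-m\,s^{\mathsf T}\Sigma s/2)$. Since $\nu\sim n/m$, this proves (iii).
\end{proof}

We will need to remove one marked piece from a block. What remains is a \emph{starred block}. It has $j$ pieces with probability $(j+1)\Pr(G=j+1)/\E G$, and their lengths are again independent copies of $\lambda$.

\begin{lemma}\label{lem:tails}
Fix $0<c<C$.
\begin{enumerate}
\item[(i)] Take $\nu\le n$ independent random blocks, at most one of them starred. For $T\ge c\sqrt n$ and real $y$,
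\[
\Pr\Big(\sum\Xi\ge\nu+y\text{ and no piece is longer than }T\Big)=O\big(m^{-1.9y/T}\big).
\]
\item[(ii)] For $cn\le y\le Cn$,
\[
\Pr\Big(Q\ge \frac nm+y\Big)=O\big(m^{-1.3\sqrt y}\big),\qquad \Pr\Big(Q\le \frac nm-y\Big)=O\big(e^{-n^{3/5}}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=1.9(\ln m)/T$. For $\lambda\le T$, we have
\[
e^{h\binom\lambda2}\le1+h\binom\lambda2+h^2\lambda^4m^{0.95\lambda}.
\]
Hence $\E[e^{h\binom\lambda2};\lambda\le T]\le1+h\,\E\binom\lambda2+O(h^2)$. The probability generating function of $G$ has radius of convergence greater than one. Substituting into it, we find that $\E[e^{h\Xi};\text{all }\lambda_j\le T]\le e^{h+O(h^2)}$. For a starred block, the same expectation is $O(1)$. Since $\nu h^2=O(1)$, Markov's inequality gives (i).

For (ii), by Eq.~\eqref{eq:hoeffding} and Lemma~\ref{lem:blocks}(i), it suffices to bound the tails of $\sum\Xi$ for at most $n$ values $\nu=n/m+O(n^{4/5})$. Take $T=\sqrt{1.9y}>1.37\sqrt y$. Some piece is longer than $T$ with probability $O(nm^{-T})$, so by (i) the upper tail is at most $m^{-(1-o(1))T}$. Since $\Xi\ge0$, we have $\E e^{-s\Xi}\le\exp(-s+s^2\E\Xi^2/2)$ for $s>0$. So the lower tail is $e^{-\Omega(n)}$.
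\end{proof}

For an integer $r$, define the \emph{$r$-th peak} by $k_r=Nr+2-\bar Q(r)$. Consecutive peaks are $N-(2m-1)/M^2$ apart, and Lemma~\ref{lem:sala} reads $|L_1(\x)|=k_\rho-(Q-\bar Q(\rho))$.

\begin{theorem}\label{thm:one}
Let $m\ge2$ be fixed and let $\x$ be uniform in $\Z_m^n$.
\begin{enumerate}
\item[(i)] Uniformly over all integers $k$, if $k_r$ is a peak nearest to $k$, then
\[
\Pr(|L_1(\x)|=k)=\frac{g(r-pn,\ k_r-k)+o(1)}{n}.
\]
In particular, the most frequent size has probability asymptotic to $m(m-1)/(2\pi n\sqrt{m^2-2})$.
\item[(ii)] Fix $C,\varepsilon>0$. Uniformly over integers $r,k$ such that $|r-pn|\le C\sqrt n$ and $\Delta=k_r-k$ lies in $[\varepsilon N,(1-\varepsilon)N]$, the probability $\Pr(|L_1(\x)|=k)$ is asymptotic to
\begin{equation}\label{eq:gap}
\frac{M^3}{m^2}\sum_{\ell\ge1}m^{-\ell}\,g\Big(r-pn-\frac\ell m,\ \Delta-\binom\ell2+\frac{m\ell}{M^2}\Big),
\end{equation}
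and this quantity is $\Theta\big(m^{-\sqrt{2\Delta}}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts put $q=Nr+2-k$, so that $q-\bar Q(r)=k_r-k$.

(i) Outside an event of probability $o(1/n)$, we have $|\rho-pn|\le n^{4/5}$ and $|Q-n/m|\le N/4$. Then $k_\rho$ is the unique peak nearest to $|L_1(\x)|$. Hence
\[
\Pr(|L_1(\x)|=k)=\Pr(\rho=r,\,Q=q)+o(1/n).
\]
If $|r-pn|\le n^{4/5}$, apply Lemma~\ref{lem:blocks} with $\ell=0$. Otherwise both sides of the claimed formula are $o(1/n)$.

(ii) Put $\ell_*=\sqrt{2\Delta}=\Theta(\sqrt n)$, and suppose that $|L_1(\x)|=k$. If $\rho>r$, then $Q\ge q+N\ge n/m+\ell_*^2$. If $\rho<r$, then $Q\le q-N\le n/m-\varepsilon N/2$. By Lemma~\ref{lem:tails}(ii), both events have probability $o(m^{-\ell_*})$. It remains to estimate $m\Pr(S_\nu=(r-1,q))$, where $\nu=n-r+1$ and $q-\nu=\ell_*^2/2+O(\ell_*)$.

By Lemma~\ref{lem:tails}(i), the outcomes with no piece longer than $0.9\ell_*$ contribute $O(m^{-1.05\ell_*})$. The outcomes with one piece longer than $0.9\ell_*$ and another longer than $0.2\ell_*$ contribute $O(n^2m^{-1.1\ell_*})$. In the other outcomes, we mark the unique long piece. This gives
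\begin{equation}\label{eq:marked}
\Pr(|L_1(\x)|=k)=m\nu\,\E G\sum_{\ell>0.9\ell_*}Mm^{-\ell}\pi_\ell+o(m^{-\ell_*}).
\end{equation}
Here $\pi_\ell$ is the probability that $\nu$ independent blocks, one of them starred, have $\sum(\Lambda,\Xi)=(r-1-\ell,\,q-\binom\ell2)$ and no piece longer than $0.2\ell_*$.

To bound $\pi_\ell$, put $y_\ell=q-\binom\ell2-\nu$ and split the blocks into two groups of nearly equal size. In one of the groups, $\sum\Xi$ exceeds the number of blocks by at least $y_\ell/2$. Given that group, the sum over the other group must equal a prescribed point of $\Z^2$. By Theorem~\ref{thm:llt}, this has probability $O(1/n)$. Lemma~\ref{lem:tails}(i) with $T=0.2\ell_*$ now yields
\[
n\pi_\ell=O\big(\min\{1,\ m^{-4.75y_\ell/\ell_*}\}\big).
\]
For $0.9\ell_*<\ell\le\ell_*$, we have $y_\ell\ge0.95\ell_*(\ell_*-\ell)-O(\ell_*)$. So the contribution of each $\ell$ to Eq.~\eqref{eq:marked} is
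\begin{equation}\label{eq:dominate}
O\big(m^{-\ell_*-|\ell-\ell_*|}\big).
\end{equation}
The terms of Eq.~\eqref{eq:gap} obey the same bound. Indeed, $g$ is bounded, and for $\ell\le\ell_*$ its second argument is at least $\ell_*(\ell_*-\ell)/2$.

Now fix $K$ and let $|\ell-\ell_*|\le K$. Both arguments of $g$ in Eq.~\eqref{eq:gap} are $O(\sqrt n)$, so this value of $g$ is $\Theta(1)$. Dropping the restriction on the pieces changes $\pi_\ell$ by $O(nm^{-0.2\ell_*})$. Lemma~\ref{lem:blocks}(ii) remains valid with one starred block, as we see by conditioning on that block, whose law does not depend on $n$. Hence $mn\pi_\ell$ is asymptotic to this value of $g$. Since $\nu M\,\E G\sim nM^3/m^2$, the $\ell$-th terms of Eq.~\eqref{eq:gap} and Eq.~\eqref{eq:marked} are asymptotically equal, and they are $\Theta(m^{-\ell_*})$. By Eq.~\eqref{eq:dominate}, letting $K\to\infty$ completes the proof.
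\end{proof}

\subsection{The case of larger radii}

In place of Lemma~\ref{lem:sala}, we use the following expansion, which is proved in Appendix~\ref{app:cluster}. Put $B=\lceil10\ln n\rceil$, and let $[u^iv^j]$ denote coefficient extraction.

\begin{lemma}\label{lem:cluster}
For large $n$, one can assign to each $\x\in\Z_m^n$ a real formal power series $F_{\x}=\sum_{a+b\ge1}c_{a,b}(\x)u^av^b$ with the following properties.
\begin{enumerate}
\item[(i)] With probability $1-O(n^{-2})$, we have $|L_t(\x)|=[u^tv^t]\exp(F_{\x})$ for all $t\le n$, and
\begin{gather*}
c_{1,0}=\rho,\qquad c_{0,1}=\beta,\qquad c_{0,2}=(M^2n+m^2)/2,\\
c_{1,1}=2-(m+1)\rho-Q,\qquad c_{2,0}=n-\tfrac32\rho-R.
\end{gather*}
\item[(ii)] With $d=a+b$, we have $|c_{a,b}(\x)|\le nB^{5d}$ for all $\x$, and $\operatorname{Var}c_{a,b}\le dnB^{10d}$.
\item[(iii)] If $a+b=3$, then $\E c_{a,b}=O(n)$.
\end{enumerate}
\end{lemma}

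Next we measure the influence of each coefficient on the size of the ball. Call a real series $F=\sum_{a+b\ge1}c_{a,b}u^av^b$ \emph{admissible} if $c_{1,0},c_{0,1}\ge n/3$, if $|c_{a,b}|\le2m^2n$ for $a+b=2$, and if $|c_{a,b}|\le nB^{5(a+b)}$ for $a+b\ge3$. The admissible series form a convex set. We write $(t)_a=t(t-1)\cdots(t-a+1)$.

\begin{lemma}\label{lem:ratio}
Let $n$ be large, $1\le t\le n/\ln^{16}n$ and $\delta=6t/n$. Then $H(F)=\ln\big([u^tv^t]e^F\big)$ is defined for every admissible $F$, and $0\le\partial H/\partial c_{a,b}\le\delta^{a+b}$. Moreover, uniformly in $F$,
\[
\frac{\partial H}{\partial c_{a,b}}=(1+O(\delta))\frac{(t)_a(t)_b}{c_{1,0}^{\,a}\,c_{0,1}^{\,b}}\qquad\text{for }a+b\le2 .
\]
\end{lemma}

\begin{proof}
Let $A_{i,j}=[u^iv^j]e^F$, with $A_{i,j}=0$ if an index is negative. We show by induction on $i+j$ that, for $0\le i,j\le t$, we have $A_{i,j}>0$ and $A_{i-1,j},A_{i,j-1}\le\delta A_{i,j}$. This is clear for $i=j=0$. For $i\ge1$, differentiation in $u$ gives
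\[
iA_{i,j}=c_{1,0}A_{i-1,j}+\sum_{a\ge1,\ a+b\ge2}a\,c_{a,b}A_{i-a,j-b}.
\]
By induction, $0\le A_{i-a,j-b}\le\delta^{a+b-1}A_{i-1,j}$. As $B^{15}\delta=o(1)$, the sum is $O(n\delta+nB^{15}\delta^2)A_{i-1,j}=O(n\delta)A_{i-1,j}$. Thus $A_{i,j}>0$ and
\[
\frac{A_{i-1,j}}{A_{i,j}}=(1+O(\delta))\frac{i}{c_{1,0}}\le\delta,
\]
with an implied constant independent of $i$ and $j$. Differentiation in $v$ gives the corresponding statement for $j\ge1$, which completes the induction. The lemma follows because $\partial H/\partial c_{a,b}=A_{t-a,t-b}/A_{t,t}$.
\end{proof}

The next theorem shows that the width of a peak, measured in units of the distance between peaks, is the number $\tau=\Theta(t/\sqrt n)$ defined by
\begin{equation}\label{eq:tau}
\tau^2=\frac{\sigma^2t^2+2t(t-1)+M(t-1)^2}{M^2n}.
\end{equation}
For $m=2$, this is $\tau^2=(5t^2-4t+1)/n$.

\begin{theorem}\label{thm:second}
Let $m\ge2$ be fixed, let $\x$ be uniform in $\Z_m^n$, and let $1\le t=t(n)\le n/\ln^{16}n$.
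\begin{enumerate}
\item[(i)] There is a strictly increasing function $f=f_{n,t}$ such that
\begin{equation}\label{eq:second}
f(|L_t(\x)|)=\rho-\frac{t\,(Q-\bar Q(\rho))+m(t-1)(R-\frac nm)}{Mn}+o_P(\tau).
\end{equation}
The variable $(f(|L_t(\x)|)-\rho)/\tau$ is asymptotically standard normal.
\item[(ii)] If $t=o(\sqrt n)$, then
\[
\frac{\big(t!^2\,|L_t(\x)|\big)^{1/t}}{(m-1)n+m}+\frac{mt}{m-1}+\frac{t-1}{2m}=\rho+o_P(1).
\]
In particular, $\rho$ is the integer nearest to the left-hand side with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For real $r$ with $|r-pn|\le n^{2/3}$, we define a deterministic series $\bar F_r$. Its coefficients of degree at most two are those listed in Lemma~\ref{lem:cluster}(i), with $(\rho,Q,R)$ replaced by $(r,\bar Q(r),n/m)$. Its other coefficients are $\E c_{a,b}$. This series is admissible. Put $\Psi(r)=H(\bar F_r)$. By Lemma~\ref{lem:ratio}, uniformly in $r$,
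\begin{equation}\label{eq:slope}
\Psi'(r)=(1+O(\delta))\frac tr+O(\delta^2)=(1+o(1))\frac{t}{pn}.
\end{equation}
Extend $\Psi$ continuously to $\mathbb R$ with slope $t/(pn)$, and let $f(k)=\Psi^{-1}(\ln k)$.

By Lemma~\ref{lem:blocks}(iii), both $Q-\bar Q(\rho)$ and $R-n/m$ are $O_P(\sqrt n)$. So with probability $1-o(1)$, the identities of Lemma~\ref{lem:cluster}(i) hold, $|\rho-pn|\le n^{2/3}$, and $F_{\x}$ is admissible. Apply the mean value theorem to $H$ on the segment from $\bar F_\rho$ to $F_{\x}$. The coefficients $c_{1,0}$, $c_{0,1}$ and $c_{0,2}$ are constant on this segment. Those of degree at least three contribute at most $W=\sum_{a+b\ge3}\delta^{a+b}|c_{a,b}-\E c_{a,b}|$ in absolute value. By Lemma~\ref{lem:cluster}(ii),
\[
\E W\le\sum_{d\ge3}(d+1)\sqrt{dn}\,(B^5\delta)^d=O\big(\sqrt n\,B^{15}\delta^3\big)=o\big(t^2n^{-3/2}\big).
\]
The two remaining coefficients, $c_{1,1}$ and $c_{2,0}$, give
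\begin{equation}\label{eq:log}
\begin{split}
\ln|L_t(\x)|-\Psi(\rho)={}&-\frac{t^2}{pMn^2}\big(Q-\bar Q(\rho)\big)\\
&-\frac{t(t-1)}{p^2n^2}\Big(R-\frac nm\Big)+o_P\big(t^2n^{-3/2}\big).
\end{split}
\end{equation}
Dividing by the slope in Eq.~\eqref{eq:slope} yields Eq.~\eqref{eq:second}. The quadratic form $\Sigma$, evaluated at $(t,m(t-1))$, is the numerator in Eq.~\eqref{eq:tau}. So the normal limit follows from Lemma~\ref{lem:blocks}(iii).

(ii) Let $r=pn+O(\sqrt n)$. Up to $O(\sqrt n)$, the coefficients of $u^2$, $uv$ and $v^2$ in $\bar F_r$ are $-pn/2$, $-mn$ and $M^2n/2$. Apply the mean value theorem between the admissible series $ru+\beta v$ and $\bar F_r$. By Lemma~\ref{lem:ratio} and Lemma~\ref{lem:cluster}(ii) and (iii),
\[
\begin{split}
\Psi(r)-\ln\frac{(r\beta)^t}{t!^2}={}&-\frac{t(t-1)}{2pn}-\frac{mt^2}{pMn}+\frac{t(t-1)}{2n}\\
&+O\big(\sqrt n\,\delta^2+n\delta^3+nB^{20}\delta^4\big).
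\end{split}
\]
For $t=o(\sqrt n)$, the right-hand side equals $-t(\gamma+o(1))/(pn)$, where $\gamma=mt/M+(t-1)/(2m)$. Also, the right-hand side of Eq.~\eqref{eq:log} is $o_P(t/n)$. Since $\rho=pn+O_P(\sqrt n)$ and $\gamma=o(\sqrt n)$, we conclude that
\[
\frac{(t!^2|L_t(\x)|)^{1/t}}{\beta}=\rho\exp\Big(-\frac{\gamma+o_P(1)}{pn}\Big)=\rho-\gamma+o_P(1).\qedhere
\]
\end{proof}

\begin{remark}
For fixed $t$, part (ii) shows that $|L_t(\x)|$ fluctuates on the scale $n^{2t-1/2}$, so no concentration bound around the mean can reach a finer scale. Theorem~\ref{thm:second} resolves this window into peaks that are $\Theta(n^{2t-1})$ apart and have width $\Theta(n^{2t-3/2})$. This includes the case $t=2$ considered in~\cite{HY23}.
\end{remark}

Finally, we show that the peaks can no longer be separated once $t$ reaches the order $\sqrt n$. Call a set $\mathcal S\subseteq\Z_m^n$ \emph{$t$-ordered} if, for all $\x,\y\in\mathcal S$,
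\[
\rho(\x)<\rho(\y)\quad\Longrightarrow\quad|L_t(\x)|<|L_t(\y)|.
\]
Let $\theta_{n,t}$ be the largest value of $|\mathcal S|/m^n$ over such sets. By Example~\ref{ex}, the whole space need not be $t$-ordered, even for $t=1$.

\begin{theorem}\label{thm:threshold}
Let $m\ge2$ be fixed and $1\le t=t(n)\le n/\ln^{16}n$. With $\tau$ as in Eq.~\eqref{eq:tau},
\[
\theta_{n,t}=2\Phi\Big(\frac1{2\tau}\Big)-1+o(1).
\]
In this range, $\theta_{n,t}\to1$ if and only if $t/\sqrt n\to0$, and $\theta_{n,t}\to0$ if and only if $t/\sqrt n\to\infty$.
\end{theorem}

\begin{proof}
Put $\psi(y)=2\Phi(y/2)-1$ for $y\ge0$. This is the largest standard normal measure of an interval of length $y$. It is increasing, concave and $1$-Lipschitz. The words with $|f(|L_t(\x)|)-\rho|<1/2$ form a $t$-ordered set. By Theorem~\ref{thm:second}(i), its density is $\psi(1/\tau)+o(1)$.

For the upper bound, write Eq.~\eqref{eq:second} as $f(|L_t(\x)|)=\rho+\tau(\xi+\eta)$, where $\tau\xi$ is the explicit term and $\eta=o_P(1)$. Fix $K>1$ and $0<\varepsilon<1$. By Lemma~\ref{lem:blocks}(iii), the distribution function of $\xi$ given $\rho=r$ tends to $\Phi$, uniformly in its argument and in $|r-pn|\le K\sqrt n$.

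Let $\mathcal S$ be $t$-ordered. Remove from it the words with $|\rho-pn|>K\sqrt n$, $|\xi|>K$ or $|\eta|>\varepsilon$, and call the rest $\mathcal S'$. The loss of density is at most $2/K^2+o(1)$. Let $J_r$ be the convex hull of the values of $f(|L_t(\x)|)$ on the words of $\mathcal S'$ with $r$ runs. These intervals are pairwise disjoint, and $J_r$ lies within $(K+1)\tau=o(\sqrt n)$ of $r$. By Theorem~\ref{thm:llt} for the binomial law, $\Pr(\rho=r)$ is therefore asymptotic, uniformly on $J_r$, to the normal density with mean $pn$ and variance $\sigma_0^2n$. Integrating this density over the disjoint intervals gives
\[
\sum_r\Pr(\rho=r)\,|J_r|\le1+o(1),
\]
where $|J_r|$ denotes length. On the words of $\mathcal S'$ with $r$ runs, $\xi$ lies in an interval of length $|J_r|/\tau+2\varepsilon$. By Jensen's inequality,
\[
\begin{split}
\frac{|\mathcal S'|}{m^n}&\le\sum_r\Pr(\rho=r)\,\psi\Big(\frac{|J_r|}{\tau}\Big)+2\varepsilon+o(1)\\
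&\le\psi\Big(\frac{1+o(1)}{\tau}\Big)+2\varepsilon+o(1).
\end{split}
\]
Concavity gives $\psi(sy)\le s\psi(y)$ for $s\ge1$, so the last expression is at most $\psi(1/\tau)+2\varepsilon+o(1)$. Now let $K\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over a fixed alphabet and for $t=o(\sqrt n)$, the sizes of almost all FLL balls lie in narrow peaks indexed by the number of runs. The peaks overlap when $t$ has order $\sqrt n$. Three questions are not settled here. At radius one, Theorem~\ref{thm:one} gives no asymptotic equivalent for sizes whose distance from the nearest peak is much larger than $\sqrt n$ but $o(n)$. For $t\ge2$, we found the shape of the peaks but not the probabilities of individual sizes. Finally, we expect that $\theta_{n,t}\to0$ also for $t>n/\ln^{16}n$. The exponent $16$ has not been optimized, but our expansion does not reach linear radii.

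\appendix

\section{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

\subsection*{Step 1: canonical scripts}
A \emph{script} is a word in the letters $\mathsf K_c,\mathsf D_c,\mathsf I_c$ for $c\in\Z_m$, which stand for keeping, deleting and inserting $c$. Its \emph{input} is the word of subscripts of its letters $\mathsf K$ and $\mathsf D$. Its \emph{output} is the word of subscripts of its letters $\mathsf K$ and $\mathsf I$. The letters $\mathsf D$ and $\mathsf I$ are \emph{edits}. A script with $a$ deletions and $b$ insertions has \emph{weight} $u^av^b$.

Order scripts by length and then lexicographically. A script is \emph{canonical} if it is the first among those with the same input and output. A canonical script keeps a longest common subsequence of its input and output, and all its factors are canonical. Let $Z_j$ be the total weight of the canonical scripts with input $\x_{[1,j]}$. Then $[u^sv^s]Z_n$ counts the words of length $n$ whose longest common subsequence with $\x$ has length $n-s$. Hence, for $A=Z_n/(1-uv)$,
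\begin{equation}\label{eq:gf}
[u^tv^t]A=|L_t(\x)|,\quad [u^av^0]A=|D_a(\x)|,\quad [u^0v^b]A=|I_b(\x)|.
\end{equation}

An \emph{obstruction} is a non-canonical script whose proper factors are all canonical. It has at least two letters and at least one edit. A script is canonical if and only if none of its factors is an obstruction.

\subsection*{Step 2: obstructions are short}
We claim that, for $\w$ uniform in $\Z_m^\ell$ and $\ell,d\ge1$,
\begin{equation}\label{eq:obstruction}
\Pr(\w\text{ is the input of an obstruction with $d$ edits})\le\ell^{2d}m^{d-\ell}.
\end{equation}
We may assume $\ell>d$. Let $\omega$ be such an obstruction, with $a$ deletions and $b$ insertions. Let $\omega'$ be the canonical script with the same input and output; it has at most $b$ insertions. Of the $\ell-a+b$ output symbols, at least $\ell-a-b=\ell-d$ are kept symbols in both scripts.

No such symbol comes from the same input position in both. Otherwise $\omega=\omega_1\mathsf K_c\omega_2$ and $\omega'=\omega_1'\mathsf K_c\omega_2'$, where $\omega_i$ and $\omega_i'$ are canonical and have the same input and output. This would force $\omega=\omega'$.

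So there are indices $i_1<\dots<i_{\ell-d}$ and $j_1<\dots<j_{\ell-d}$ with $i_s\ne j_s$ and $w_{i_s}=w_{j_s}$ for all $s$. There are at most $\ell^{2d}$ choices of these indices. The map $i_s\mapsto j_s$ is increasing and has no fixed point, so it has no cycle. The $\ell-d$ equalities therefore form a forest and hold with probability $m^{d-\ell}$. This proves Eq.~\eqref{eq:obstruction}.

Call $\x$ \emph{good} if, for every $d\ge1$, no factor of $\x$ longer than $Bd$ is the input of an obstruction with $d$ edits. By Eq.~\eqref{eq:obstruction}, $\x$ fails to be good with probability at most $n^2\sum_{d\ge1}(n^2m^{1-B})^d=O(n^{-2})$.

\subsection*{Step 3: clusters}
For a nonempty script $\omega$, put $\mu(\omega)=\sum_{\mathcal F}(-1)^{|\mathcal F|}$. The sum is over the sets $\mathcal F$ of occurrences of obstructions in $\omega$ such that any two adjacent letters lie in a common member of $\mathcal F$. A single letter has $\mu=1$. Apply inclusion--exclusion over all occurrences of obstructions, and cut between adjacent letters that share no chosen occurrence. This gives
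\begin{equation}\label{eq:incl}
\mathbf 1[\omega\text{ is canonical}]=\sum_{\omega=\omega_1\cdots\omega_s}\mu(\omega_1)\cdots\mu(\omega_s),
\end{equation}
where the sum is over all factorizations into nonempty scripts.

We have $|\mu(\omega)|\le1$. This is a known property of forbidden factors (see~\cite{Ges22}), and we recall a proof. Each occurrence covers an interval of the gaps between letters. We show that, for any finite list of intervals in a finite linearly ordered set, the signed number of covering sublists is $0$ or $\pm1$. This is clear if the list or the set is empty. If one member contains another, the sublists using the larger one cancel in pairs, so it can be removed. Otherwise the first point lies in at most one member. If it lies in none, the sum is zero. If it lies in one, that member must be used, and removing it together with its points changes only the sign. Induction on the length of the list finishes the proof.

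Suppose that $\mu(\omega)\ne0$, and that $\omega$ has at least two letters and exactly $d$ edits. Then obstructions cover the letters of $\omega$, and a minimal cover uses each letter at most twice. Consequently,
\begin{equation}\label{eq:cover}
\text{$\omega$ is covered by obstructions with at most $2d$ edits in total.}
\end{equation}
In particular, $d\ge1$ and the cover has at most $2d$ members. If the input of $\omega$ is a factor of a good word, its length is at most $2Bd$.

\subsection*{Step 4: the series $F_{\x}$}
For any $\x$ and $0\le i\le j\le n$, let $V_{i,j}$ be the sum of $\mu(\omega)$ times the weight of $\omega$, over the scripts with input $\x_{[i+1,j]}$ whose number $d$ of edits satisfies $d\ge1$ and $j-i\le2Bd$. Since $V_{i,j}$ has no constant term, the equations
\begin{equation}\label{eq:Y}
Y_j=1-\sum_{i=0}^jV_{i,j}\,Y_{i+1}\cdots Y_j\qquad(0\le j\le n)
\end{equation}
determine power series $Y_0,\dots,Y_n$ uniquely, degree by degree. Define
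\[
F_{\x}=-\ln(1-uv)-\sum_{j=0}^n\ln Y_j .
\]

If $\x$ is good, the condition $j-i\le2Bd$ excludes no script with $\mu\neq0$ and $d\ge1$. Splitting off the last factor in Eq.~\eqref{eq:incl} then gives $Z_j=Z_{j-1}+\sum_{i=0}^jZ_iV_{i,j}$, where $Z_{-1}=1$. Dividing by $Z_j$ shows that $Y_j=Z_{j-1}/Z_j$, so $\exp(F_{\x})=A$. By Eq.~\eqref{eq:gf}, we get $c_{1,0}=\rho$, $c_{0,1}=\beta$ and
\[
c_{2,0}=|D_2(\x)|-\frac{\rho^2}{2},\quad c_{1,1}=|L_1(\x)|-\rho\beta,\quad c_{0,2}=|I_2(\x)|-\frac{\beta^2}{2}.
\]
Part (i) now follows from the formulas in Section~\ref{sec:prelim}.

\subsection*{Step 5: proof of (ii)}
For a series $U$, put $\|U\|=\sum_{a,b}|[u^av^b]U|\,B^{-5(a+b)}$. This norm is submultiplicative. Fix $j$ and $d$. A script with $d$ edits that contributes to some $V_{i,j}$ has length at most $3Bd$. It is determined by its length, the positions of its edits, and one of $m+1$ choices for each edit. For large $n$, the number of these scripts is therefore at most
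\[
3Bd\binom{3Bd}{d}(m+1)^d\le B^{3d}.
\]

We claim that $\|Y_j-1\|\le1/B$ for all $j$. Suppose that this holds for the truncations to degrees below some $d_0$. By Eq.~\eqref{eq:Y} and $|\mu|\le1$, the truncation of $Y_j-1$ to degrees at most $d_0$ has norm at most
\[
\sum_{d\ge1}B^{3d}B^{-5d}(1+1/B)^{2Bd}\le\sum_{d\ge1}(e/B)^{2d}\le1/B .
\]
The claim follows by induction. Hence $\|\ln Y_j\|\le2/B$, and each coefficient of degree $d$ in $\ln Y_j$ is at most $2B^{5d-1}$ in absolute value. This gives $|c_{a,b}|\le nB^{5d}$.

Induction on $d$ in Eq.~\eqref{eq:Y} also shows that the coefficients of degree at most $d$ in $Y_j$ depend only on the symbols $x_i$ with $j-2Bd<i\le j$. The same then holds for $\ln Y_j$. So each of the $n+1$ random summands of $c_{a,b}$ is correlated with at most $4Bd$ of them, and
\[
\operatorname{Var}c_{a,b}\le(n+1)\cdot4Bd\cdot4B^{10d-2}\le dnB^{10d}.
\]

\subsection*{Step 6: proof of (iii)}
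Fix $d$. A coefficient of degree $d$ in $V_{i,j}$ is $O((j-i+1)^d)$. Suppose that it is nonzero and $j-i\ge2$. By~\eqref{eq:cover}, some factor of $\x_{[i+1,j]}$ of length at least $(j-i)/(2d)$ is the input of an obstruction with at most $d$ edits. By Eq.~\eqref{eq:obstruction}, the probability of this event decays exponentially in $j-i$. So every fixed moment of the coefficient decays exponentially in $j-i$, uniformly in $n$.

We now show by induction on $d$ that every fixed moment of a coefficient of degree $d$ in $Y_j$ is bounded uniformly in $j$ and $n$. A coefficient of degree less than $d$ in $Y_{i+1}\cdots Y_j$ is a sum of $O((j-i+1)^d)$ products, each of fewer than $d$ coefficients of degree less than $d$. By the induction hypothesis and the inequalities of H\"older and Minkowski, its moments grow at most polynomially in $j-i$. The same inequalities, applied to Eq.~\eqref{eq:Y} with the exponential decay above, complete the induction.

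Each coefficient of degree three in $\ln Y_j$ is a fixed polynomial in the coefficients of $Y_j$ of degree at most three. Its mean is therefore $O(1)$, and summing over $j$ proves (iii). \qed

\end{document}
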